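\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Particle Complexity of Static Monotone Mean-Field Equilibria}
\author{Claude}
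\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the work needed to solve a static mean field game on $[0,1]^d$, $d\ge2$, whose cost is Lasry--Lions monotone, Lipschitz in the state, and $W_1$-Lipschitz in the population. Evaluating the cost at one state against $n$ particles is charged $n$ units of work. Up to logarithmic factors, the randomized complexity of finding a measure supported on its own $\eps$-optimal states is $\eps^{-\gamma}$, where $\gamma=d+\frac{3d}{2(d+1)}$. The same exponent governs the computation of an $\eps$-equilibrium together with its cost profile. Every deterministic method needs work of order $\eps^{-2d}$, and the known guarantee for Kullback--Leibler Mirror-Prox has exponent $4d+2$. For pairwise interactions, an entropic method on a dyadic tree finds an $\eps$-equilibrium in running time $\eps^{-d}$, up to logarithms, which is the cost of minimizing a single Lipschitz function. No potential structure, differentiability, or convexity in the state is assumed.
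\end{abstract}

\section{Introduction}

In a mean field game \cite{LL,HMC}, each agent responds to the distribution of a large population. The static version is specified by a state space $\Omega$ and a cost $J(\mu,x)$, paid by an agent at $x\in\Omega$ when the population has law $\mu\in\cP(\Omega)$. A mean field equilibrium (MFE) is a measure $\mu$ carried by the minimizers of $J_\mu:=J(\mu,\cdot)$. It is an $\eps$-MFE if
\[
\gap(\mu):=\ip{J_\mu}{\mu}-\min_\Omega J_\mu\le\eps .
\]

Bayraktar, Ekren, Vy, and Zhang \cite{BEVZ} showed that such equilibria can be computed under three assumptions: Lasry--Lions monotonicity, $W_1$-Lipschitz continuity in $\mu$, and Lipschitz continuity in $x$. Their method is Kullback--Leibler (KL) Mirror-Prox on a mesh. They observe that its iteration count depends mildly on the dimension $d$, whereas the cost of an iteration does not. To guarantee an $\eps$-MFE, \cite[Subsection~3.4]{BEVZ} prescribes about $\eps^{-2}$ iterations on a mesh of $N\asymp\eps^{-2d}$ points. Each iteration evaluates the cost at $N$ states against measures with $N$ atoms. The total is about $\eps^{-4d-2}$.

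We ask how much of this is unavoidable. The dimension enters twice. First, a single agent needs $\eps^{-d}$ evaluations to minimize a Lipschitz function. Second, a population needs $\eps^{-d}$ atoms to be represented within $\eps$ in $W_1$. This suggests a barrier at $\eps^{-2d}$. We prove that the barrier is real for deterministic methods. For randomized methods, monotonicity reduces the second factor to less than $\eps^{-3/2}$ in every dimension, and we find its exact exponent.

\paragraph{Contributions.}
Let $\Omega=[0,1]^d$ with $d\ge2$, charge $|\supp\mu|$ units of work for one value $J(\mu,x)$, and set
\begin{equation}\label{eq:gamma}
\gamma:=d+\frac{3d}{2(d+1)} .
\end{equation}

Our first and main contribution is that the optimal randomized work is $\eps^{-\gamma}$, up to logarithms, for each of two tasks (Theorems~\ref{thm:upper} and~\ref{thm:lower}). One is to find a measure all of whose agents are $\eps$-optimal. The other is to find an $\eps$-MFE $\mu$ together with the function $J_\mu$, the static counterpart of the pair formed by a density and a value function. The upper bound rests on a particle estimate for the spatial increments of a monotone cost. The lower bound uses a nonpotential game whose relevant features are invisible to all small populations.

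Our second contribution is a separation between randomized and deterministic methods. The latter need work $c\,\eps^{-2d}$, even for an $\eps$-MFE alone and even for pairwise interactions $J(\mu,x)=\int k(x,y)\,\mu(dy)$ (Theorem~\ref{thm:det}). No choice of mesh, stepsize, or acceleration can bring a deterministic scheme to the exponent $\gamma$.

Our third contribution is an explicit randomized method that finds an $\eps$-MFE of a pairwise game in total running time $\eps^{-d}$, up to logarithms. This exponent is also optimal (Theorem~\ref{thm:pair}).

In the plane, the exponent $10$ of \cite{BEVZ} thus becomes $3$ for general costs and $2$ for pairwise costs, while deterministic methods cannot go below $4$. Remark~\ref{rmk:open} states what remains open.

\subsection{Related Work}

\paragraph{Computation of monotone equilibria.}
The assumptions and the notion of $\eps$-MFE are those of \cite{BEVZ}, whose authors treat dynamic games in \cite{BEVZ2}. Tangpi and Touzi \cite{TT} approximate static equilibria by Langevin particle systems, with rates under displacement monotonicity or convexity in the state. For matrix games, the number of matrix--vector products needed is now known up to logarithms \cite{KS,KOS}; see \cite{WF} for randomized lower bounds. That model charges one unit for an entire cost vector, so it does not register the expense studied here. The sampling method of Grigoriadis and Khachiyan \cite{GK} does count entries. On a mesh of width $\eps$ it gives exponent $d+2$ for antisymmetric kernels.

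\paragraph{Particle approximation.}
For costs that are merely $W_1$-Lipschitz, particle approximations converge in general at dimension-dependent rates; see \cite[Example~2.10]{AL} and \cite{Mu}. Better rates follow from differentiability in the measure \cite{AL} or from Lipschitz continuity in a weaker metric \cite{HHL}. We use monotonicity instead. Our estimate combines Minty's perturbation argument with the exchange argument of algorithmic stability \cite{BE}.

\paragraph{Multilevel and stochastic methods.}
The telescoping sum in Section~\ref{sec:upper} follows the method of Heinrich and Sindambiwe \cite{HS} for parametric integrals, which are linear in the measure. Randomizing the level is an idea of \cite{RG}, used for optimization in \cite{HCH}. The inner solver is regularized dual averaging \cite{Xi}. The outer loop is an $\ell^p$ version of the recursive regularization of Allen-Zhu \cite{AZ} and Chen and Luo \cite{CL}. The tree method of Section~\ref{sec:pair} draws on sampled counterfactual regret minimization \cite{LWZB} and algorithmic chaining \cite{CGGG}.

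\paragraph{Lower bounds.}
We work in the black-box framework of \cite{NY}. The last step of the randomized lower bound is the relative-entropy argument for adaptive linear measurements \cite{ACD}. The deterministic adversary hides a strategy, in the spirit of Fearnley and Savani \cite{FS}.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:particles} states the particle estimates. Section~\ref{sec:upper} presents the general method, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:pair} the pairwise case. The proofs are in the appendices.

\paragraph{Notation.}
Throughout, $\Omega=[0,1]^d$, $d\ge2$, and $D:=\sqrt d$ is its diameter. The positive constants $C,c$ depend only on $d$ and may change between occurrences. We write $\ip f\xi=\int f\,d\xi$ and $\osc f=\sup f-\inf f$. The total mass of $|\xi|$ is $\|\xi\|_1$. The distance $W_1(\mu,\nu)$ is a norm of $\mu-\nu$ and is at most $\frac D2\|\mu-\nu\|_1$. Let $X_j$ be the set of centers of the $2^{jd}$ dyadic cubes of side $2^{-j}$. Boundaries are assigned so that these cubes form nested partitions of $\Omega$, and $Q_jx\in X_j$ is the center of the cube containing $x$. We put $J^\circ_\mu:=J_\mu-J_\mu(x_0)$, where $x_0$ is the center of $\Omega$.

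\section{Approximate Equilibria and the Cost Model}\label{sec:model}

\begin{assumption}[Lasry--Lions monotonicity]\label{ass:mono}
$\ip{J_\mu-J_\nu}{\mu-\nu}\ge0$ for all $\mu,\nu\in\cP(\Omega)$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
$|J(\mu,x)-J(\nu,y)|\le W_1(\mu,\nu)+|x-y|$ for all $\mu,\nu\in\cP(\Omega)$ and $x,y\in\Omega$.
\end{assumption}

Let $\cJ$ be the class of costs satisfying both assumptions. Other Lipschitz constants are handled by rescaling $J$ and $\eps$. Every $J\in\cJ$ has an MFE \cite[Theorem~3.1 and Subsection~3.4]{BEVZ}.

\begin{definition}
A measure $\mu$ is an \emph{$\eps$-supported MFE} if $J_\mu\le\min J_\mu+\eps$ on $\supp\mu$. A function $v:\Omega\to\R$ is an \emph{$\eps$-profile} of $\mu$ if $\osc(v-J_\mu)\le\eps$.
\end{definition}

An $\eps$-supported MFE is the analogue of a well-supported Nash equilibrium, and it is in particular an $\eps$-MFE. Profiles are taken modulo constants because adding a function of $\mu$ alone to $J$ does not change the game.

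\begin{definition}
An \emph{algorithm} adaptively submits queries $(\mu,x)$, with $\mu$ finitely supported, and receives the exact values $J(\mu,x)$. It returns a finitely supported measure and, if required, a profile. Its \emph{work} is the sum of $|\supp\mu|$ over its queries, maximized over the admissible costs and over its random choices.
\end{definition}

Thus a query is charged for the size of its input. The atoms may have arbitrary positions and weights.

\section{Particle Approximation under Lasry--Lions Monotonicity}\label{sec:particles}

Assumption~\ref{ass:lip} controls the two arguments of $J$ separately. Monotonicity adds a mixed estimate: an increment of $J_\mu$ over a short distance depends only weakly on $\mu$.

\begin{lemma}\label{lem:mixed}
Let $J\in\cJ$, $\mu,\nu\in\cP(\Omega)$, and $x,y\in\Omega$. With $h=|x-y|$, $W=W_1(\mu,\nu)$, and $V=\|\mu-\nu\|_1$,
\[
|\ip{J_\mu-J_\nu}{\delta_x-\delta_y}|\le\sqrt{8hWV}+hV\le3\sqrt{hD}\,V .
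\]
\end{lemma}

The lemma does not show that a sample approximates $\mu$, since $V$ need not decrease with the sample size. We use it instead to control the removal of an atom inserted at $x$, and the displacement of one particle.

\begin{thm}\label{thm:sampling}
Let $J\in\cJ$. Let $Y_1,\dots,Y_n$ be independent, and let the law $\mu_i$ of $Y_i$ have support of diameter $r_i$. Set
\[
\mu=\frac1n\sum_i\mu_i,\qquad \hat\mu=\frac1n\sum_i\delta_{Y_i},\qquad \kappa=\frac1{n^2}\sum_ir_i ,
\]
and assume $\kappa>0$. For $h=|x-y|>0$, the error $Z=\ip{J_{\hat\mu}-J_\mu}{\delta_x-\delta_y}$ satisfies
\[
|\E Z|\le7(hD)^{1/4}\sqrt\kappa,\qquad
\mathbb P(|Z-\E Z|\ge s)\le2\exp\Bigl(-\frac{s^2}{18h\kappa}\Bigr)\quad(s>0).
\]
\end{thm}

If $\kappa=0$, then $\hat\mu=\mu$ and there is no error. Stratification makes $\kappa$ smaller than $1/n$.

\begin{lemma}\label{lem:strat}
For every $\mu\in\cP(\Omega)$ and $n\ge1$, there is an explicit decomposition $\mu=\frac1n\sum_i\mu_i$ with $\kappa\le Cn^{-1-1/d}$.
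\end{lemma}

We call the resulting $\hat\mu$ a \emph{stratified sample} of size $n$. The exponent \eqref{eq:gamma} can now be read off. A mesh of width $\eps$ has $\eps^{-d}$ increments. Each is accurate to within $\eps$ once $\eps^{1/4}n^{-(d+1)/(2d)}\asymp\eps$, that is, once $n\asymp\eps^{-3d/(2(d+1))}$.

\begin{rmk}[Strong monotonicity]
There is no strongly monotone case to consider. Inequality \eqref{eq:exchange} with $t=0$ gives $\E\ip{J_{\hat\mu}-J_\mu}{\hat\mu-\mu}\le Cn^{-1-1/d}$ for stratified samples. If $\mu$ is Lebesgue measure, then $W_1(\hat\mu,\mu)\ge cn^{-1/d}$, because $n$ balls of radius $cn^{-1/d}$ cover at most half of $\Omega$. An inequality $\ip{J_\mu-J_\nu}{\mu-\nu}\ge\alpha W_1(\mu,\nu)^2$ would therefore force $\alpha\le Cn^{-1+1/d}\to0$. Spatial Lipschitz continuity is not used in this argument. Hence Assumptions~3.3 and~4.1 of \cite{BEVZ} cannot both hold on a state space containing a cube of dimension at least two.
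\end{rmk}

\section{A Multilevel Particle Method}\label{sec:upper}

\subsection{Evaluating the cost profile}

We use many particles for the few coarse increments and fewer particles for the many fine ones. Fix $\mu$ and $k\ge1$. For $1\le j\le k$, let $\hat\mu_j$ be a stratified sample of $\mu$ of size
\[
n_j=\bigl\lceil(k^24^k2^{-j/2})^{d/(d+1)}\bigr\rceil .
\]
Define $U_0(\mu):=0$ and
\[
U_k(\mu)(x):=\sum_{j=1}^k\bigl[J(\hat\mu_j,Q_jx)-J(\hat\mu_j,Q_{j-1}x)\bigr].
\]
Given $K\ge1$, define also a random function $g(\mu)$. For $1\le k\le K$, it equals $4^k(U_k(\mu)-U_{k-1}(\mu))$ with probability $4^{-k}$. With the remaining probability it equals zero.

\begin{proposition}\label{prop:eval}
Let $J\in\cJ$. The function $U_k(\mu)$ is computed with work at most $Ck^22^{k\gamma}$, and
\[
\E\|U_k(\mu)-J^\circ_\mu\|_\infty^2\le C4^{-k}.
\]
The function $g(\mu)$ is computed with expected work at most $CK^22^{K(\gamma-2)}$, and
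\[
\|\E g(\mu)-J^\circ_\mu\|_\infty\le C2^{-K},\qquad \E\|g(\mu)\|_\infty^2\le CK .
\]
\end{proposition}

\subsection{From evaluation to equilibrium}\label{subsec:method}

We next solve the game for the price of polylogarithmically many evaluations of $U_K$. Passing through a Minty residual would lose a square root in the accuracy, as in \cite{BEVZ}. Recursive regularization avoids this loss.

Identify $\Delta:=\cP(X_K)$ with a simplex. Put $q=Kd$, $p=q/(q-1)$, and $R(\xi)=\frac{q-1}2\|\xi\|_p^2$. Let $M=K^24^K$, let $\lambda_s=2^{s-K}$, and let $\mu_0\in\Delta$ be uniform. For $s=0,\dots,K$, set
\[
\Psi_s(z):=\sum_{i=0}^s\lambda_iR(z-\mu_i)
\]
and compute
\begin{equation}\label{eq:rda}
z_t=\argmin_{z\in\Delta}\Bigl\{\sum_{\tau<t}\ip{g_\tau}z+t\Psi_s(z)\Bigr\}\quad(1\le t\le M),
\qquad \mu_{s+1}=\frac1M\sum_{t=1}^Mz_t .
\end{equation}
Here $g_t$ is a fresh copy of $g(z_t)$, and the sums restart at each stage $s$. Finally, compute $v=U_K(\mu_{K+1})$ and put $\omega=C_0K^32^{-K}$, where $C_0$ is a large constant depending on $d$. Move all the mass of $\mu_{K+1}$ in $\{v>\min v+3\omega\}$ to a minimizer of $v$. Return the resulting measure $\mu$ and the function $v$.

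\begin{thm}\label{thm:upper}
For every $\eps\in(0,1/2)$, there is a randomized algorithm with work at most
\[
C\eps^{-\gamma}\log^{3\gamma+5}(1/\eps)
\]
that, for every $J\in\cJ$, returns with probability at least $3/4$ an $\eps$-supported MFE $\mu$ and an $\eps$-profile of $\mu$.
\end{thm}

\section{Lower Bounds}\label{sec:lower}

The exponent in Theorem~\ref{thm:upper} cannot be improved.

\begin{thm}\label{thm:lower}
Let $\eps\le c$. Consider a randomized algorithm that succeeds with probability at least $1/2$ for every $J\in\cJ$.
\begin{enumerate}
\item If it returns an $\eps$-supported MFE, its work is at least $c\,\eps^{-\gamma}/\log(1/\eps)$.
\item If it returns an $\eps$-MFE with an $\eps$-profile, the same bound holds.
\item If it returns only an $\eps$-MFE, its work is at least $c\,\eps^{-d-d/(d+1)}/\log(1/\eps)$.
\end{enumerate}
\end{thm}

The hard game has one favorable state hidden among $\eps^{-d}$ candidates. Its advantage is switched on only when the population occupies many sites in another region, and a Hadamard interaction forces every approximate equilibrium to occupy those sites. Monotonicity requires a reverse effect of the candidates on that region. This effect could let one query test many candidates, so we conceal the favorable state in Gaussian noise.

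\begin{thm}\label{thm:det}
Let $\eps\le c$. A deterministic algorithm that returns an $\eps$-MFE for every $J\in\cJ$ of the form $J(\mu,x)=\int k(x,y)\,\mu(dy)$ has work at least $c\,\eps^{-2d}$.
\end{thm}

Since $\gamma<2d$, randomization gives a polynomial gain in every dimension $d\ge2$.

\begin{rmk}[Scope]\label{rmk:open}
If only an $\eps$-MFE of a general cost is required, our results place the randomized exponent between $d+\frac d{d+1}$ and $\gamma$. These differ by less than $1/2$, and we do not close this gap. Theorem~\ref{thm:upper} counts the work spent on $J$. It does not count the arithmetic in the convex programs \eqref{eq:rda}, whose number and size are polynomial in $1/\eps$. Neither limitation applies to the pairwise costs of the next section. The case $d=1$ is not treated.
\end{rmk}

\section{Pairwise Interactions in Nearly Linear Time}\label{sec:pair}

Suppose that $J\in\cJ$ and $J(\mu,x)=\int k(x,y)\,\mu(dy)$. External potentials can be absorbed into $k$, and all three examples in \cite{BEVZ} have this form. The value $k(x,y)=J(\delta_y,x)$ costs one unit of work. In this section we also charge one unit for each arithmetic operation, exponential, and uniform random draw.

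A \emph{tree learner} of depth $K$ stores, for each dyadic cube $v$ of depth $j<K$, a probability vector $p_v$ on its $2^d$ children. These vectors are initially uniform. Descending at random from $v$ defines a law $\mu^v$ on $X_K$, and the learner's measure is $\mu=\mu^\Omega$. Let $x_v$ be the center of $v$, and set
\[
N=2^{Kd},\qquad M=4KN,\qquad B_j=3D\,2^{j(d-1)},\qquad \beta_j=\frac{2^{jd/2}}{2B_j\sqrt N}.
\]
Given a $3$-Lipschitz loss $\ell$, the learner picks one uniform cube $v$ at each depth $j<K$ and draws $x'_w\sim\mu^w$ for each child $w$ of $v$. After all draws are made, it performs at the chosen cubes the KL proximal step
\[
p_v(w)\leftarrow\frac{p_v(w)e^{-\beta_j\hat\ell_v(w)}}{\sum_{w'}p_v(w')e^{-\beta_j\hat\ell_v(w')}},
\qquad \hat\ell_v(w):=2^{jd}\bigl(\ell(x'_w)-\ell(x_v)\bigr).
\]
One update takes at most $CK^2$ operations and evaluations of $\ell$.

\begin{lemma}\label{lem:tree}
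Let $\ell_1,\dots,\ell_M$ be $3$-Lipschitz losses, each chosen before the draws of its own update. If $\mu_t$ is the learner's measure before update $t$, then
\[
\E\max_{x\in\Omega}\frac1M\sum_{t=1}^M\ip{\ell_t}{\mu_t-\delta_x}\le CK2^{-K}.
\]
\end{lemma}

The method runs two learners, with measures $\mu_t$ and $\nu_t$. In round $t$ it draws $Y_t\sim\mu_t$ and $Z_t\sim\nu_t$, and gives the learners the respective losses
\[
\ell_t(x)=k(x,Y_t)+k(Y_t,x)-k(Z_t,x),\qquad \ell'_t(x)=k(x,Y_t).
\]
It returns $\hat\mu=\frac1M\sum_{t\le M}\delta_{Y_t}$.

\begin{thm}\label{thm:pair}
The output satisfies $\E\gap(\hat\mu)\le CK2^{-K}$. Hence, for $\eps\in(0,1/2)$, an $\eps$-MFE is found with probability at least $3/4$ in running time $C\eps^{-d}\log^{d+3}(1/\eps)$. For $\eps\le c$, every algorithm with this guarantee has work at least $c\,\eps^{-d}$.
\end{thm}

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
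\bibitem{ACD} E. Arias-Castro, E. Cand\`es, and M. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{AL} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
\bibitem{BCL} K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{BEVZ} E. Bayraktar, I. Ekren, L. Vy, and Z. Zhang. Kullback--Leibler Mirror-Prox for measure-valued variational inequalities and mean-field equilibria. arXiv:2608.10293.
\bibitem{BEVZ2} E. Bayraktar, I. Ekren, L. Vy, and Z. Zhang. Primal--dual Kullback--Leibler Mirror-Prox for dynamic mean field games. arXiv:2611.21837.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
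\bibitem{CL} L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{FS} J. Fearnley and R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. \emph{ACM Trans. Econ. Comput.} 4, 2016.
\bibitem{GK} M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.} 18, 1995.
\bibitem{HHL} J. Han, R. Hu, and J. Long. A class of dimension-free metrics for the convergence of empirical measures. arXiv:2104.12036.
\bibitem{HS} S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15, 1999.
\bibitem{HCH} Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem{HMC} M. Huang, R. Malham\'e, and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
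\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem{KS} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{LWZB} M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling. Monte Carlo sampling for regret minimization in extensive games. \emph{NeurIPS}, 2009.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{Mc} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{Mu} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.
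\bibitem{TT} L. Tangpi and N. Touzi. Particle system approximation of Nash equilibria in large games. arXiv:2510.19211.
\bibitem{WF} W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
\bibitem{Xi} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.} 11, 2010.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:particles}}

\subsection{Proof of Lemma~\ref{lem:mixed}}
\begin{proof}
We may assume $h,V>0$. Put $\xi=\mu-\nu$ and $\zeta=\delta_x-\delta_y$. Suppose first that both measures give mass at least $s>0$ to each of $x$ and $y$. Let $\nu_i=\nu+i\xi/m$. For $0\le i<m$ and $|\tau|\le s$, set
\[
f_i=J_{\nu_{i+1}}-J_{\nu_i},\qquad f_i'=J_{\nu_{i+1}+\tau\zeta}-J_{\nu_{i+1}} .
\]
Then $\|f_i\|_\infty\le W/m$ and $\|f'_i\|_\infty\le|\tau|h$. Monotonicity gives $\ip{f_i+f_i'}{\xi/m+\tau\zeta}\ge0$, and therefore
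\[
-\tau\ip{f_i}\zeta\le\frac{WV}{m^2}+\frac{|\tau|hV}m+2\tau^2h .
\]
For large $m$ we may take $\tau=\pm m^{-1}\sqrt{WV/(2h)}$. This yields $|\ip{f_i}\zeta|\le(\sqrt{8hWV}+hV)/m$, and summing over $i$ proves the first inequality.

In general, apply this to $(1-2s)\mu+s\delta_x+s\delta_y$ and $(1-2s)\nu+s\delta_x+s\delta_y$, and let $s\downarrow0$. The second inequality follows from $W\le DV/2$ and $h\le D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}
\begin{proof}
For $t\in[0,1]$, let $\alpha=(1-t)\hat\mu+t\delta_x$ and $\beta=(1-t)\mu+t\delta_y$. Let $Y_i'$ be an independent copy of $Y_i$, and let $\alpha^i$ be $\alpha$ with $Y_i$ replaced by $Y'_i$. Exchanging the two variables shows that $\E J(\alpha,Y_i')=\E J(\alpha^i,Y_i)$. Since $W_1(\alpha,\alpha^i)\le r_i/n$,
\begin{equation}\label{eq:exchange}
\E\ip{J_\alpha}{\hat\mu-\mu}=\frac1n\sum_i\E\bigl[J(\alpha,Y_i)-J(\alpha^i,Y_i)\bigr]\le\kappa .
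\end{equation}
The measure $\beta$ is deterministic, so $\E\ip{J_\beta}{\hat\mu-\mu}=0$. With $\zeta=\delta_x-\delta_y$, monotonicity gives
\[
0\le\E\ip{J_\alpha-J_\beta}{(1-t)(\hat\mu-\mu)+t\zeta}\le\kappa+t\,\E\ip{J_\alpha-J_\beta}\zeta .
\]
Both $\|\alpha-\hat\mu\|_1$ and $\|\beta-\mu\|_1$ are at most $2t$. By Lemma~\ref{lem:mixed}, $\ip{J_\alpha-J_\beta}\zeta$ therefore differs from $Z$ by at most $12t\sqrt{hD}$. This bounds $\E Z$ from below, and interchanging $x$ and $y$ bounds it from above:
\[
|\E Z|\le\frac\kappa t+12t\sqrt{hD},\qquad 0<t\le1 .
\]
If $\kappa\le12\sqrt{hD}$, take $t^2=\kappa/(12\sqrt{hD})$ and use $2\sqrt{12}<7$. Otherwise, Lemma~\ref{lem:mixed} gives directly $|Z|\le6\sqrt{hD}\le2(hD)^{1/4}\sqrt\kappa$.

Now change $Y_i$ within the support of $\mu_i$. By Lemma~\ref{lem:mixed}, $Z$ changes by at most $(4\sqrt{hr_i}+2h)/n$. By Assumption~\ref{ass:lip}, it also changes by at most $2r_i/n$. Using the first bound if $h\le r_i$ and the second otherwise, the change is at most $b_i:=6\sqrt{hr_i}/n$. The bounded differences inequality \cite{Mc} states that $\mathbb P(|Z-\E Z|\ge s)\le2\exp(-2s^2/\sum_ib_i^2)$. Here $\sum_ib_i^2=36h\kappa$.
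\end{proof}

\subsection{Proof of Lemma~\ref{lem:strat}}
\begin{proof}
Let $m=\lfloor n^{1/d}\rfloor$. Divide $\Omega$ into $m^d$ equal cubes, numbered along a path so that consecutive cubes share a face. List the mass of $\mu$ in this order and cut it into $n$ consecutive portions $\mu_i/n$ of equal mass. When a cube is shared, split the restriction of $\mu$ to it proportionally. Portion $i$ lies in the cubes numbered $a_i,\dots,b_i$, where $b_i\le a_{i+1}$. Thus $r_i\le(b_i-a_i+D)/m$, and $\sum_ir_i\le m^{d-1}+nD/m\le Cn^{1-1/d}$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:eval}}
\begin{proof}
Level $j$ involves $2^{jd}$ pairs $(Q_jx,Q_{j-1}x)$, at distance at most $C2^{-j}$. Its sample has $\kappa\le C2^{j/2}4^{-k}/k^2$. By Theorem~\ref{thm:sampling}, each increment has bias at most $C2^{-k}/k$. By the tail estimate and a union bound, the largest centered error at this level has $L^2$ norm at most
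\[
C\sqrt{j2^{-j}\kappa}\le C\sqrt j\,2^{-j/4}2^{-k}/k\le C2^{-k}/k .
\]
The exact increments sum to $J^\circ_\mu(Q_kx)$, which is within $C2^{-k}$ of $J^\circ_\mu(x)$. Summing over $j$ proves the error bound for $k\ge1$. For $k=0$ it follows from $|J_\mu^\circ|\le D$. The work is at most
\[
\sum_{j\le k}2\cdot2^{jd}n_j\le Ck^2\sum_{j\le k}2^{jd+(2k-j/2)d/(d+1)}\le Ck^22^{k\gamma}.
\]

By telescoping, $\E g(\mu)=\E U_K(\mu)$. Also $\E\|U_k-U_{k-1}\|^2_\infty\le C4^{-k}$, so each level contributes at most $C$ to $\E\|g(\mu)\|_\infty^2$. The expected work is at most $C\sum_{k\le K}4^{-k}k^22^{k\gamma}\le CK^22^{K(\gamma-2)}$, because $\gamma\ge3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We analyze the method of Subsection~\ref{subsec:method}. Put $\delta=2^{-K}$. Since $|X_K|^{1/q}=2$, we have $\|\xi\|_1\le2\|\xi\|_p$ and $\|f\|_q\le2\|f\|_\infty$ on $X_K$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ \cite{BCL}. Hence $R$ is $1$-strongly convex, and $\Psi_s$ is $\lambda_s$-strongly convex. Direct differentiation gives $\|\nabla R(\xi)\|_q=(q-1)\|\xi\|_p$.

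The operator $G_s(z)=J_z+\nabla\Psi_s(z)$ is continuous and $\lambda_s$-strongly monotone on $\Delta$. There is thus a unique $z_s^*\in\Delta$ with
\begin{equation}\label{eq:stageVI}
\ip{G_s(z_s^*)}{z-z^*_s}\ge0\qquad\forall z\in\Delta .
\end{equation}
Set $e_s=\|\mu_{s+1}-z_s^*\|_p$.

\emph{Step 1: one stage.} Condition on the earlier stages, and drop the index $s$. Let $\Phi_t(z)=\sum_{\tau\le t}(\ip{g_\tau}z+\Psi(z))$. The point $z_t$ minimizes the $t\lambda$-strongly convex function $\Phi_{t-1}+\Psi$ on $\Delta$, so
\[
\min_\Delta\Phi_t\ge\min_\Delta\Phi_{t-1}+\Psi(z_t)+\ip{g_t}{z_t}-\frac{\|g_t\|_q^2}{2t\lambda}.
\]
Summing and using $\min\Phi_M\le\Phi_M(z^*)$ gives
\[
\sum_{t\le M}\bigl[\ip{g_t}{z_t-z^*}+\Psi(z_t)-\Psi(z^*)\bigr]\le\sum_{t\le M}\frac{\|g_t\|_q^2}{2t\lambda}.
\]
Monotonicity, strong convexity, and \eqref{eq:stageVI} imply
\[
\ip{J_{z_t}}{z_t-z^*}+\Psi(z_t)-\Psi(z^*)\ge\frac\lambda2\|z_t-z^*\|_p^2 .
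\]
Constants vanish when paired with $z_t-z^*$. Proposition~\ref{prop:eval} and $\log M\le CK$ therefore yield
\[
\frac\lambda2\sum_t\E\|z_t-z^*\|_p^2\le C\delta\sum_t\E\|z_t-z^*\|_p+\frac{CK^2}\lambda .
\]
By Young's inequality, convexity of the norm, and $K^2/M=\delta^2$, we obtain
\begin{equation}\label{eq:es}
\E e_s^2\le C\delta^2/\lambda_s^2=C4^{-s}.
\end{equation}

\emph{Step 2: the regularization stays small.} Let $s\ge1$ and $\xi=z_{s-1}^*-z_s^*$. Inequality \eqref{eq:stageVI} gives $\ip{G_s(z_s^*)}\xi\ge0$ and $\ip{G_{s-1}(z^*_{s-1})}\xi\le0$. Hence
\[
\lambda_s\|\xi\|_p^2\le\ip{G_s(z^*_{s-1})-G_s(z_s^*)}\xi\le\lambda_s\ip{\nabla R(z^*_{s-1}-\mu_s)}\xi ,
\]
so $\|\xi\|_p\le qe_{s-1}$. For $1\le i\le K$, \eqref{eq:es} now implies
\[
\E\|z_K^*-\mu_i\|_p\le\E e_{i-1}+q\sum_{s=i}^K\E e_{s-1}\le Cq2^{-i}.
\]
The final bound is trivial for $i=0$. It follows that
\[
\E\|\nabla\Psi_K(z_K^*)\|_\infty\le\sum_{i=0}^K\lambda_i\,Cq^22^{-i}\le CK^3\delta .
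\]

\emph{Step 3: the output.} Write $z=z_K^*$ and $\mu'=\mu_{K+1}$. By \eqref{eq:stageVI}, $z$ is carried by the minimizers of $G_K(z)$ on $X_K$. Thus $J_z\le\min_\Omega J_z+2\|\nabla\Psi_K(z)\|_\infty+D\delta$ on $\supp z$. Apply Markov's inequality to Step~2, \eqref{eq:es}, and Proposition~\ref{prop:eval}. If $C_0$ is large, then with probability at least $7/8$,
\[
z\text{ is an $\omega$-supported MFE},\qquad D\|\mu'-z\|_1\le\omega,\qquad \osc(v-J_{\mu'})\le\omega .
\]
On this event $\osc(v-J_z)\le2\omega$, so $v\le\min v+3\omega$ on $\supp z$. The mass moved in the last step is therefore at most $\|\mu'-z\|_1/2$. Hence $W_1(\mu,\mu')\le\omega/2$ and $\osc(v-J_\mu)\le2\omega$. Since $v\le\min v+3\omega$ on $\supp\mu$, the measure $\mu$ is a $5\omega$-supported MFE.

Take the least $K\ge5$ with $5\omega\le\eps$. Then $K\le C\log(1/\eps)$ and $2^K\le CK^3/\eps$. The expected work, including that of $v$, is at most
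\[
C(K+1)MK^22^{K(\gamma-2)}\le CK^52^{K\gamma}.
\]
Stop the algorithm before it exceeds eight times this bound. This adds at most $1/8$ to the failure probability.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

Both proofs transfer a finite game to $\Omega$ through a partition of unity. For every integer $m\ge1$ there is a partition of unity $(\psi_i)_{i\le m}$ on $\Omega$ with the following properties. Each $\psi_i$ equals one somewhere, at most $2^d$ of the $\psi_i$ are nonzero at any point, and
\begin{equation}\label{eq:pou}
\sum_i|\psi_i(x)-\psi_i(y)|\le Cm^{1/d}|x-y| .
\end{equation}
To obtain it, take the multilinear hat functions of a uniform grid with $\max\{2,\lceil m^{1/d}\rceil\}$ nodes per side, and add any surplus functions to $\psi_m$.

\subsection{Construction of the hard games}

Let $h>0$ be small, and let $t$ be either $\sqrt h$ or $1/10$. Let $n$ be the largest power of two with $n^{-1-1/d}\ge ht$. Put
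\[
r=n^{-1/d},\qquad N=\lceil h^{-d}\rceil,\qquad a=c_1h .
\]
The constant $c_1\in(0,1)$ will be chosen small. The constants $C$ in Lemmas~\ref{lem:admissible} and~\ref{lem:forced} do not depend on it. We have $n\asymp(ht)^{-d/(d+1)}$, and $r\to0$ as $h\to0$. Since $r^{d+1}=r/n\ge ht\ge h^{3/2}$ and $d\ge2$,
\begin{equation}\label{eq:params}
t\ge\sqrt h,\qquad r\ge\sqrt h,\qquad r/n\ge ht,\qquad r/\sqrt n\ge h .
\end{equation}

\paragraph{The finite game.}
The state set $I$ has four blocks: a single state $o$, a block $A$ of size $n$, a block $T$ of size $2n$, and a block $B$ of size $N$. For $u\in\cP(I)$, write $u_A$, $u_T=(u_+,u_-)$, and $u_B$ for the restrictions, with $u_\pm\in\R^n$. Their masses are $m_A,m_T,m_B$.

Let $H$ be the Sylvester--Hadamard matrix of order $n$ with its row of ones replaced by zeros. Then $H\one=0$, and orthogonality of the rows gives
\begin{equation}\label{eq:hadamard}
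\|Hu_A\|_\infty\ge n^{-1/2}\|Hu_A\|_2=\|u_A-(m_A/n)\one\|_2 .
\end{equation}
The known part of the cost is the affine map $P$ with $P_o=0$ and
\begin{align*}
P_A&=(m_A-\tfrac14)\one+ru_A-rH^\top(u_+-u_-),\\
P_\pm&=(m_T-\tfrac14)\one\pm rHu_A,\qquad P_B=(m_B-t)\one .
\end{align*}
Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the switch
\[
\chi(u)=\sigma\Bigl(\frac4n\sum_{i\in A}\sigma(10nu_i)-2\Bigr)\,\sigma\Bigl(3-\frac{m_B}t\Bigr).
\]
For an unknown $\theta\in\R^B$, extended by zero to $I$, put $s(u)=\ip\theta{u}$ and
\begin{equation}\label{eq:F}
F=a\Bigl[\chi^2\theta-s\,\nabla_{\!A}(\chi^2)+\tfrac12\nabla(s^2\chi^2)\Bigr],\qquad G=P+F .
\end{equation}
Here $\nabla_{\!A}$ keeps only the $A$-coordinates of the gradient. If $\partial_m$ denotes differentiation in $m_B$, the nonzero coordinates of $F$ are
\begin{equation}\label{eq:Fcoord}
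F_i=a(s^2-2s)\chi\,\partial_i\chi\quad(i\in A),\qquad
F_i=a\bigl[(1+s)\chi^2\theta_i+s^2\chi\,\partial_m\chi\bigr]\quad(i\in B).
\end{equation}

\paragraph{Transfer to $\Omega$.}
Let $w_o,w_A,w_T,w_B$ be the piecewise linear partition of unity in the first coordinate whose members equal one on $[0,\frac17]$, $[\frac27,\frac37]$, $[\frac47,\frac57]$, and $[\frac67,1]$, respectively. For a block $S$, let $\Pi_S:\Omega\to\Omega$ project the first coordinate onto the interval of $S$ and then stretch that interval onto $[0,1]$. With $(\psi_i)_{i\in S}$ as in \eqref{eq:pou}, put $\varphi_i=w_S\cdot(\psi_i\circ\Pi_S)$ for $i\in S$.

Then $(\varphi_i)_{i\in I}$ is a partition of unity, and each $\varphi_i$ equals one at some point $x_i$. Within a block $S$, the $\varphi_i$ sum to $w_S$ and satisfy \eqref{eq:pou} with $m=|S|$, and at most $2^d$ of them are nonzero at any point. Define
\[
u(\mu)=(\ip{\varphi_i}\mu)_{i\in I},\qquad
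J^\theta(\mu,x)=\sum_{i\in I}\varphi_i(x)G_i(u(\mu))+w_B(x)(1-w_B(x)).
\]

\begin{lemma}\label{lem:admissible}
If $c_1$ is small, there is a constant $C_1$, depending only on $d$, such that $J^\theta/C_1\in\cJ$ for all $\theta\in[-1,1]^B$.
\end{lemma}

\begin{proof}
The map $F$ is smooth and vanishes when $m_B\ge3t$. We may therefore assume $|s|\le m_B\le3t$ in all estimates. For $i,j\in A$,
\begin{equation}\label{eq:chi}
|\partial_i\chi|\le C,\quad|\partial_i\partial_j\chi|\le C(1+n\one_{i=j}),\quad
|\partial_m\chi|+|\partial_m\partial_i\chi|\le\frac Ct,\quad|\partial_m^2\chi|\le\frac C{t^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:Fsize}
|F_i|\le Ca\qquad\forall i\in I .
\end{equation}
Fix a direction $\xi\in\R^I$, and denote derivatives along $\xi$ by dots.

\emph{Monotonicity.} The terms containing $H$ cancel in $\ip{\dot P}\xi$, so
\begin{equation}\label{eq:Pmono}
\ip{\dot P}\xi\ge\dot m_B^2+r\|\xi_A\|_2^2 .
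\end{equation}
Put $\Lambda=\sqrt n\|\xi_A\|_2+|\dot m_B|/t$, and note that $\|\xi_A\|_1\le\sqrt n\|\xi_A\|_2$. By \eqref{eq:chi}, the first derivatives of $\chi$ in the directions $\xi$ and $\xi_A$ are bounded by $C\Lambda$, and the second derivatives by $C\Lambda^2$.

Consider the contributions to $\ip{\dot F}\xi/a$ of the three terms in \eqref{eq:F}. The first contributes $\dot s\ip{\nabla_{\!A}(\chi^2)}\xi+2\chi\dot s\,\partial_m\chi\,\dot m_B$. The second contributes $-\dot s\ip{\nabla_{\!A}(\chi^2)}\xi-s\,\nabla^2(\chi^2)[\xi,\xi_A]$. Their leading terms cancel, so by Young's inequality their sum is at least
\[
-\tfrac12\chi^2\dot s^2-C\dot m_B^2/t^2-Ct\Lambda^2 .
\]
The third contributes
\[
\chi^2\dot s^2+4\chi\dot s\,s\dot\chi+s^2(\dot\chi^2+\chi\ddot\chi)\ge\tfrac12\chi^2\dot s^2-Ct^2\Lambda^2 .
\]
Adding these bounds and using \eqref{eq:params},
\[
\ip{\dot F}\xi\ge-Ca\Bigl(\frac{\dot m_B^2}{t^2}+tn\|\xi_A\|_2^2\Bigr)\ge-Cc_1\bigl(\dot m_B^2+r\|\xi_A\|_2^2\bigr).
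\]
By \eqref{eq:Pmono}, $G$ is monotone on $\cP(I)$ if $c_1$ is small. So is $J^\theta$, because
\[
\ip{J^\theta_\mu-J^\theta_\nu}{\mu-\nu}=\ip{G(u(\mu))-G(u(\nu))}{u(\mu)-u(\nu)} .
\]

\emph{Continuity in the measure.} Set
\[
\|\xi\|_*=|\dot m_A|+|\dot m_T|+|\dot m_B|+r\|\xi_A\|_1+r\|\xi_T\|_1+h\|\xi_B\|_1 .
\]
Integrating \eqref{eq:pou} and the Lipschitz bounds for the $w_S$ against an optimal coupling gives $\|u(\mu)-u(\nu)\|_*\le CW_1(\mu,\nu)$. Suppose $\|\xi\|_*\le1$. Since $|H_{ij}|\le1$, we have $\|\dot P\|_\infty\le C$. By \eqref{eq:params} and \eqref{eq:chi},
\[
|\dot s|\le\frac1h,\qquad|\dot\chi|\le C\Bigl(\frac1r+\frac1t\Bigr)\le\frac Ch,\qquad
|\partial_i\dot\chi|+|\partial_m\dot\chi|\le C\Bigl(\frac nr+\frac1{rt}+\frac1{t^2}\Bigr)\le\frac C{ht}
\]
for $i\in A$. Differentiating \eqref{eq:Fcoord} and using $|s|\le3t$ gives $\|\dot F\|_\infty\le Ca/h\le C$. Hence $\|J^\theta_\mu-J^\theta_\nu\|_\infty\le CW_1(\mu,\nu)$.

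\emph{Continuity in the state.} On $A$, $T$, and $B$, the cost $G_i$ equals the block price $m_A-\frac14$, $m_T-\frac14$, or $m_B-t$, plus a remainder. By \eqref{eq:Fsize}, the remainder is bounded by $Cr$ on $A\cup T$ and by $Ch$ on $B$. In $J^\theta_\mu$, the prices multiply the Lipschitz functions $w_S$. The remainders contribute a $C$-Lipschitz function by \eqref{eq:pou}.
\end{proof}

\begin{lemma}\label{lem:forced}
Let $c_1$ and $h$ be small, let $\theta\in[-1,1]^B$, and put $\delta=a/400$. If $\mu$ is a $\delta$-MFE of $J^\theta$, then at $u=u(\mu)$ we have $t/2\le m_B\le2t$, $|s|\le1/5$, and
\[
G_i=m_B-t+a(1+s)\theta_i\qquad\forall i\in B .
\]
\end{lemma}

\begin{proof}
Let $G_*=\min_iG_i$, so that $G_*\le G_o=0$. We have $J^\theta_\mu\ge G_*$ and $J^\theta_\mu(x_i)=G_i$. Thus $\min J_\mu^\theta=G_*$, and
\begin{equation}\label{eq:finitegap}
\sum_{i\in I}u_i(G_i-G_*)\le\delta .
\end{equation}
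Restricting the sum to one block gives
\[
m_A(m_A-\tfrac14-Cr)\le\delta,\qquad m_T(m_T-\tfrac14-Cr)\le\delta,\qquad m_B(m_B-t-Ch)\le\delta .
\]
Hence $m_A,m_T\le\frac14+o(1)$ as $h\to0$. Since $\delta<h\le t^2$, also $m_B\le2t\le\frac15$. It follows that $u_o\ge\frac14$, and then $G_*\ge-4\delta$ by \eqref{eq:finitegap}. Applying this lower bound in each block gives $m_A,m_T\ge\frac15$ and $m_B\ge t-Ch\ge t/2$.

Next, restrict \eqref{eq:finitegap} to $A\cup T$. On $A$, replace $G_*$ by the unweighted mean of $G$ over $A$. On $T$, replace it by $\min_TG=m_T-\frac14-r\|Hu_A\|_\infty$. Neither replacement increases the sum. The block prices and the bilinear terms cancel, and $H^\top(u_+-u_-)$ has mean zero. Therefore
\[
\delta\ge r\bigl(\|u_A\|_2^2-m_A^2/n\bigr)+m_Tr\|Hu_A\|_\infty-Ca .
\]
The first term is nonnegative. By \eqref{eq:hadamard} and \eqref{eq:params},
\[
\sqrt n\,\|u_A-(m_A/n)\one\|_2\le Ca\sqrt n/r\le Cc_1 .
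\]
A coordinate $u_i<1/(10n)$ differs from $m_A/n$ by at least $1/(10n)$. For small $c_1$, at most a quarter of the coordinates in $A$ can do so. Both outer arguments of $\sigma$ in $\chi$ are then at least one. Thus $\chi=1$ and $\partial_m\chi=0$, and the claim follows from \eqref{eq:Fcoord}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix $c_1$ as in the two lemmas, and choose $h\asymp\eps$ so that $\delta=C_1\eps$. Take $t=\sqrt h$ in cases 1 and 2, and $t=1/10$ in case 3. On the input $J^\theta/C_1$, a successful run solves the corresponding problem for $J^\theta$ with accuracy $\delta$.

\emph{Step 1: a successful run locates the hidden state.} Suppose that $\theta\in[-1,1]^B$, that $\theta_j\le-\frac12$, and that $\theta_i\ge-\frac14$ for $i\ne j$. By Lemma~\ref{lem:forced}, the output satisfies
\begin{equation}\label{eq:margin}
G_i-G_*\ge G_i-G_j\ge a/5\qquad\forall i\in B\setminus\{j\}.
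\end{equation}

In case 1, every $x\in\supp\mu$ satisfies
\[
\sum_i\varphi_i(x)(G_i-G_*)+w_B(x)(1-w_B(x))\le\delta ,
\]
so $w_B(x)\le2\delta$ or $w_B(x)\ge\frac12$. Since $m_B\ge t/2>2\delta$, some atom $x$ has $w_B(x)\ge\frac12$. At any such atom $\varphi_j(x)>0$, for otherwise \eqref{eq:margin} would make the left side at least $a/10$. At most $2^d$ indices $i\in B$ have $\varphi_i(x)>0$.

In case 2, \eqref{eq:margin} shows that $j$ is the unique minimizer of $i\mapsto v(x_i)$ on $B$. In case 3, \eqref{eq:finitegap} shows that $B\setminus\{j\}$ has mass at most $5\delta/a=1/80<m_B/2$. Hence $u_j$ is the largest coordinate of $u_B$.

In every case, the output alone determines a list of at most $2^d$ indices that contains $j$.

\emph{Step 2: what a query reveals.} If a queried measure has at most $n/2^{d+1}$ atoms, then at most $n/2$ coordinates of $u_A$ are nonzero. In that case $\chi=0$ and $F=0$, so the answer does not depend on $\theta$. By \eqref{eq:Fcoord}, any other answer is determined by the two linear measurements
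\[
\ip\theta{u_B(\mu)}\qquad\text{and}\qquad\sum_{i\in B}\varphi_i(x)\theta_i .
\]
An algorithm with work $W$ can thus be simulated with $L=\lfloor2^{d+2}W/n\rfloor$ adaptive linear measurements of $\theta$. The formulas make sense for all $\theta\in\R^B$. We extend the simulation to all such $\theta$ by stopping it before its work exceeds $W$, and by returning the empty list whenever no list is defined.

\emph{Step 3: many measurements are needed.} We claim that $L\ge cN/\log N$, and may assume $L\le N$. Let $Z$ be standard Gaussian in $\R^B$, and put $\tau=1/(8\sqrt{\log N})$. Let $\mathbb P_j$ be the law of the random seed and the answers when $\theta=\tau Z-\frac34e_j$. Let $\mathbb P_0$ be their law when $\theta=\tau Z$. With probability at least $1-2/N$ we have $\|\tau Z\|_\infty\le\frac14$. Step~1 then gives
\[
\mathbb P_j(j\text{ is listed})\ge\tfrac12-2/N .
\]

By Gram--Schmidt and padding, we may assume that exactly $L$ orthonormal vectors $b_1,\dots,b_L$ are measured. Given the past, answer $l$ is Gaussian with variance $\tau^2$. Its mean is $0$ under $\mathbb P_0$ and $-\frac34b_{l,j}$ under $\mathbb P_j$. The chain rule for relative entropy gives
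\[
\frac1N\sum_{j\in B}D_{\rm KL}(\mathbb P_0\Vert\mathbb P_j)=\frac9{32\tau^2N}\,\E_0\sum_{l,j}b_{l,j}^2=\frac{18L\log N}N .
\]
By Pinsker's and Jensen's inequalities,
\[
\frac12-\frac2N\le\frac1N\sum_j\mathbb P_j(j\text{ is listed})\le\frac{2^d}N+3\sqrt{\frac{L\log N}N}.
\]
This proves the claim for small $h$. Consequently,
\[
W\ge\frac{c\,nN}{\log N}\ge\frac{c\,h^{-d}(ht)^{-d/(d+1)}}{\log(1/h)} .
\]
The two choices of $t$ give the stated exponents.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
Let $h$ be small and $N=\lceil h^{-d}\rceil$. For an antisymmetric matrix $S\in\{-1,0,1\}^{N\times N}$, set
\[
k(x,y)=c_2h\sum_{i,j}\psi_i(x)S_{ij}\psi_j(y).
\]
For a small constant $c_2$, the associated cost lies in $\cJ$, by \eqref{eq:pou} and antisymmetry. With $u_i=\ip{\psi_i}\mu$, we have $\gap(\mu)=-c_2h\min_j(Su)_j$. Each unit of work involves at most $4^d$ entries of $S$.

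An adversary fixes the pairs $\{i,j\}$, $i\ne j$, one at a time as they are needed. Call an index \emph{exposed} once it belongs to at least $N/10$ fixed pairs. If exactly one index of a new pair is already exposed, say $i$, set $S_{ji}=-1$ and $S_{ij}=1$. Otherwise set both entries to zero.

Suppose the algorithm returns $\mu$ after at most $N^2/40$ pairs have been fixed. Then the set $U$ of unexposed indices has at least $N/2$ elements. No entry of a row $j\in U$ has been set to $1$. For $j\in U$, the entry $S_{ji}$ has been set to zero only if $j=i$ or if $i$ was unexposed at the time. For a given $i$, this occurs for at most $N/10+2$ indices $j\in U$. By averaging, there is $j\in U$ whose fixed zero entries carry $u$-mass at most $(N/10+2)/|U|\le1/2$.

Set every remaining entry of row $j$ to $-1$, and complete $S$ antisymmetrically. This is consistent with all answers, and $\gap(\mu)\ge c_2h/2$. For $h=3\eps/c_2$, the output is not an $\eps$-MFE. The work must therefore be at least $cN^2\ge c\,\eps^{-2d}$.
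\end{proof}

\section{Proofs of Section~\ref{sec:pair}}

\subsection{Proof of Lemma~\ref{lem:tree}}
\begin{proof}
Fix a cube $v$ of depth $j$ and a child $w$. Put $\rho_t=\ip{\ell_t}{\mu_t^v-\mu_t^w}$ and $\mathcal R(v,w)=\sum_t\rho_t$. Set $\hat\ell_{t,v}=0$ when $v$ is not chosen. Let $\E_t$ denote expectation given the past and $\ell_t$. Then
\[
|\hat\ell_{t,v}|\le B_j\one_{\{v\text{ chosen}\}},\qquad
\E_t\bigl[\ip{\hat\ell_{t,v}}{p_{t,v}}-\hat\ell_{t,v}(w)\bigr]=\rho_t .
\]
Consider
\[
\Xi_t:=\log\frac{p_{t,v}(w)}{p_{t+1,v}(w)}=\beta_j\hat\ell_{t,v}(w)+\log\ip{e^{-\beta_j\hat\ell_{t,v}}}{p_{t,v}} .
\]
We have $\sum_t\Xi_t\ge-d\log2$ and $|\Xi_t|\le2\beta_jB_j\one_{\{v\text{ chosen}\}}\le1$. Since $\beta_j^2B_j^22^{-jd}=1/(4N)$, this gives $\E_t\Xi_t^2\le1/N$. Hoeffding's lemma gives $\E_t\Xi_t\le-\beta_j\rho_t+1/(8N)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\E_te^{\Xi_t}\le\exp(-\beta_j\rho_t+2/N).
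\]
Iterating over $t$ shows that $\E e^{\beta_j\mathcal R(v,w)}\le2^de^{2M/N}=2^de^{8K}$. There are at most $N$ pairs $(v,w)$ at depth $j$. By Jensen's inequality,
\[
\frac1M\,\E\max_{v,w}\mathcal R(v,w)\le\frac{CK}{\beta_jM}\le C\,2^{j(d/2-1)}2^{-Kd/2}\le C2^{-K},
\]
where the last step uses $d\ge2$. For $x\in X_K$, the quantity $\sum_t\ip{\ell_t}{\mu_t-\delta_x}$ is the sum of $\mathcal R(v,w)$ over the $K$ edges from the root to $x$. Replacing $X_K$ by $\Omega$ adds at most $C2^{-K}$ to the average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}
\begin{proof}
The kernel is $1$-Lipschitz in each variable, so Lemma~\ref{lem:tree} applies to both learners. We also use the following consequence of Azuma's inequality. Suppose that, for each $x$, the variables $d_t(x)$ are martingale differences bounded by $C$, and that $d_t$ is $C$-Lipschitz in $x$. A union bound over $X_K$ gives
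\begin{equation}\label{eq:azuma}
\E\sup_{x\in\Omega}\Bigl|\frac1M\sum_td_t(x)\Bigr|\le C\sqrt{\frac{\log N}M}+C2^{-K}\le C2^{-K}.
\end{equation}

Let $f(\mu,\nu)=\ip{J_\mu}{\mu-\nu}$. This function is quadratic in $\mu$, and it is convex in $\mu$ by monotonicity. Its first variation in $\mu$ at $(\mu_t,\nu_t)$ is the conditional mean of $\ell_t$ given the past. If $\mu^*$ is an MFE, then $f(\mu^*,\nu_t)\le0$. Hence $\E f(\mu_t,\nu_t)\le\E\ip{\ell_t}{\mu_t-\mu^*}$.

For $\bar\mu=\frac1M\sum_t\mu_t$, convexity gives
\[
\gap(\bar\mu)=\max_xf(\bar\mu,\delta_x)\le\frac1M\sum_tf(\mu_t,\nu_t)+\max_x\frac1M\sum_t\ip{J_{\mu_t}}{\nu_t-\delta_x}.
\]
In the last term, \eqref{eq:azuma} with $d_t(x)=\ip{J_{\mu_t}-\ell_t'}{\nu_t-\delta_x}$ lets us replace $J_{\mu_t}$ by $\ell'_t$. Applying Lemma~\ref{lem:tree} twice yields $\E\gap(\bar\mu)\le CK2^{-K}$. Moreover,
\[
\gap(\hat\mu)-\gap(\bar\mu)\le2\sup_x|\ip{k(x,\cdot)}{\hat\mu-\bar\mu}|+\sup_y|\ip{k(\cdot,y)}{\hat\mu-\bar\mu}| ,
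\]
and both suprema are of the form \eqref{eq:azuma}. This proves the bound on $\E\gap(\hat\mu)$.

Choose the least $K\ge1$ for which that bound is at most $\eps/4$, and apply Markov's inequality. Then $2^K\le C\eps^{-1}\log(1/\eps)$. The running time is at most $CMK^2\le C\eps^{-d}\log^{d+3}(1/\eps)$.

For the lower bound, take $m\ge c\,\eps^{-d}$ disjoint balls of radius $4\eps$ in $\Omega$. Let $z$ be the center of one chosen uniformly, and let $k(x,y)=-(4\eps-|x-z|)_+$. An $\eps$-MFE puts mass at least $3/4$ on this ball. Fix the random seed and follow the run in which all answers are zero. With work $W$, that run queries states in at most $W$ balls, and its output gives mass at least $3/4$ to at most one ball. The algorithm fails for every other choice of $z$. Hence $(W+1)/m\ge3/4$.
\end{proof}

\end{document}
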